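# The Price of Using Ranks to Detect Sparse Mixtures in a Two-Sample Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the information that a rank test needs to detect that a fraction $n^{-\beta}$ of a sample of size $n$ has been shifted relative to a control sample of comparable size. Information means $n$ times the squared Hellinger distance; the likelihood ratio test only needs it to diverge. In the worst case over log-concave base distributions, which may vary with $n$, rank tests need order $(\log n)^{1/3}$ when $1/2<\beta<1$, and order $(\log n)^{1/2}$ when $0<\beta<1/2$. If the negative log-density has curvature between $1$ and $\kappa$, and $1/2<\beta<3\kappa/(3\kappa+1)$, the order is $\log\log n$ for $1<\kappa\le2$ and jumps to $(\log n)^{1/4}$ for $2<\kappa<\infty$. One randomized rank statistic attains all these orders. The two-sample higher criticism test does not attain the order for sparse log-concave mixtures.

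## 1 Introduction

A treatment may act on only a few of the subjects who receive it. When the distribution of untreated responses is unknown, it is natural to compare the treated group with a control group through ranks. Huang [9] studied this version of the sparse mixture problem of Ingster [10] and Donoho and Jin [7]. One observes independent samples $X_1,\dots,X_m$ from a continuous distribution $F$ and $Y_1,\dots,Y_n$ from $G$, and tests

$$\mathcal H_0:G=F\qquad\text{versus}\qquad \mathcal H_1:G=(1-\varepsilon)F+\varepsilon F(\cdot-\mu),\quad\mu>0.\tag{1}$$

Throughout, $\varepsilon=n^{-\beta}$ with $\beta\in(0,1)$ fixed, $m\ge n$, and $m/n$ has a finite limit. The regime is *dense* if $\beta<1/2$ and *sparse* if $\beta>1/2$.

Huang showed that a rank test, the two-sample higher criticism, matches the likelihood ratio test to first order for sparse generalized Gaussian mixtures. We ask how close any rank test can come to the likelihood ratio test when logarithmic factors are counted and $F$ ranges over a nonparametric class.

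### 1.1 A benchmark: the likelihood ratio test

Let $f$ and $g$ be the densities of $F$ and of the mixture in (1), and define the information

$$\mathcal I=n\int(\sqrt g-\sqrt f)^2 .$$

When $(F,\varepsilon,\mu)$ is known, the sum of the two error probabilities of the likelihood ratio test tends to $0$ if $\mathcal I\to\infty$, and to $1$ if $\mathcal I\to0$. The sufficient conditions for higher criticism in [9, Theorem 1] entail $\mathcal I\gg\log^2n$.

### 1.2 Rank thresholds

Let $\mathcal F_\infty$ be the class of distributions with a log-concave density. For $1\le\kappa<\infty$, let $\mathcal F_\kappa$ consist of those with $f\propto e^{-\phi}$ on $\mathbb R$, where $\phi'$ is Lipschitz and $1\le\phi''\le\kappa$ almost everywhere. Each class contains the standard normal distribution.

A *rank test* is a possibly randomized function of the ranks in the pooled sample. Its *risk at $r_n$* is its Type I error plus the supremum of its Type II error over all $F\in\mathcal F_\kappa$ and $\mu>0$ with $\mathcal I\ge r_n$. We call $\rho_n$ the *rank threshold* if the following both hold:

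- Whenever $r_n\gg\rho_n$, some rank test is asymptotically powerful, meaning that its risk tends to $0$.
- Whenever $r_n\ll\rho_n$, every rank test is asymptotically powerless, meaning that its risk has limit inferior at least $1$.

**Theorem 1.** *Fix $1<\kappa\le\infty$, and let $\beta_\kappa=3\kappa/(3\kappa+1)$, with $\beta_\infty=1$. The rank threshold for problem (1) over $\mathcal F_\kappa$ is as follows.*

| | $0<\beta<1/2$ | $1/2<\beta<\beta_\kappa$ | $\beta_\kappa<\beta<1$ |
|---|---|---|---|
| $1<\kappa\le2$ | $1$ | $\log\log n$ | $1$ |
| $2<\kappa<\infty$ | $1$ | $(\log n)^{1/4}$ | $1$ |
| $\kappa=\infty$ | $(\log n)^{1/2}$ | $(\log n)^{1/3}$ | (empty range) |

*A single randomized rank statistic, which does not depend on $\beta$ or $\kappa$, attains every entry.*

The least favorable distributions depend on $n$. The lower bounds do not concern tests that use the numerical values of the observations. We do not treat the values $\beta=1/2$ and $\beta=\beta_\kappa$.

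The exponents have a common source. On the logarithmic quantile scale, the tail has length $\log n$. If information can be placed in many peaks of width $w$, then about $\sqrt{(\log n)/w}$ peaks can be hidden. Dense log-concave mixtures allow $w=1$. In the sparse regime, each peak uses up order $1/w$ of the growth of the log hazard rate, and only bounded growth is available. This allows about $w$ peaks and leads to $w=(\log n)^{1/3}$. Bounded curvature forces $w\gtrsim\sqrt{\log n}$. Finally, the information is governed by $\phi(x)-2\phi(x-\mu)$, which is concave when $\kappa\le2$, so that there is then only one peak.

Most earlier work on sparse mixtures concerns first-order boundaries, either for a known null distribution [2, 4, 7, 10] or for sign and rank tests [1, 9, 15]. Porter and Stewart [14] went to higher order in parametric one-sample models, and showed that the generalized likelihood ratio test has an edge over higher criticism for normal mixtures.

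The closest results over shape classes concern location estimation. Compton and Valiant [5], using an inequality of Pensia, Jog and Loh [13], attained the Hellinger benchmark for symmetric log-concave densities up to polylogarithmic factors. Wang and Gao [16] removed those factors. They decompose the Hellinger distance over dyadic quantiles, a viewpoint we share, but their estimator relies on sample spacings, which ranks do not retain.

We also borrow the second moment method with randomly placed signals [3, 10], the use of sign sequences [1], and the combination of tests across resolutions [12]. To our knowledge, the thresholds in Theorem 1 that exceed $1$, and the transition at $\kappa=2$, are new.

### 1.3 Notation

We write $K=\log n$ and take $n$ large. Constants $c,C$, and those implied by $O$, $\lesssim$ and $\asymp$, do not depend on $n$, $F$ or $\mu$.

For $F\in\mathcal F_\infty$, let $\bar F=1-F$ and $\Lambda=-\log\bar F$, and set

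$$\lambda=\frac f{\bar F},\qquad L(x)=\frac{f(x-\mu)}{f(x)},\qquad R(x)=\frac{\bar F(x-\mu)}{\bar F(x)},\qquad h=\frac gf-1=\varepsilon(L-1).$$

By log-concavity these four functions are nondecreasing. We put $h=\infty$ to the right of the support of $F$. We have $(\sqrt{1+h}-1)^2\le h^2$, and $(\sqrt{1+h}-1)^2\ge h^2/6$ when $h\le1$.

For $u>0$, define $x_u$ by $\bar F(x_u)=e^{-u}$. Let $T(u)=\Lambda(x_u-\mu)$ and $\psi(u)=u-2T(u)$. The function $T$ is Lipschitz, and at $x=x_u$,

$$T'=\frac{\lambda(x-\mu)}{\lambda(x)}\in[0,1],\qquad R=e^{u-T},\qquad L=RT',\qquad R^2e^{-u}=e^{\psi}.\tag{2}$$

When $f>0$ everywhere, we place a mode at $0$ and write $f=f(0)e^{-\phi}$. With

$$\chi(x)=\phi(x)-2\phi(x-\mu),$$

we have $L^2f=f(0)e^\chi$ and $L^2\ge e^\chi$.

If $F\in\mathcal F_\kappa$ with $\kappa<\infty$, then $f(0)\asymp1$ and $x\le\phi'(x)\le\kappa x$ for $x\ge0$. Bounding the exponent in $1/\lambda(x)=\int_0^\infty e^{\phi(x)-\phi(x+t)}dt$ by quadratics gives, for $x\ge0$,

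$$\lambda(x)=\phi'(x)+O(1),\qquad\lambda(x)\asymp1+x,\qquad\Lambda(x)=\phi(x)+\log(1+x)+O(1).\tag{3}$$

For $x<0$, both $\lambda$ and $\Lambda$ are $O(1)$ by monotonicity.

## 2 Lower bound

**Theorem 2.** *Let $\rho_n$ be an entry of the table in Theorem 1, and let $r_n\ll\rho_n$. Then every rank test is asymptotically powerless. This holds for arbitrary $m$, and even for tests that observe the exact p-values $\bar F(X_i)$ and $\bar F(Y_j)$ but have no other access to $F$ or the data.*

For the entries equal to $1$, take $F$ normal and apply Section 1.1. For the others, fix integers $k=k_n$ with $1+r_n\ll k\ll\rho_n$. We construct a random pair $(F,\mu)$ in the class, with $f>0$ everywhere and $\mathcal I\gtrsim k$.

Define the *profile* of $(F,\mu)$ by

$$q(u)=\sqrt n\,h(x_u)e^{-u/2},\qquad u>0.$$

The ranks are functions of the p-values, which are all uniform under $\mathcal H_0$. Under $\mathcal H_1$, those of the $X$-sample are still uniform, and those of the $Y$-sample have density $1+h\circ\bar F^{-1}$.

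Let $\tilde q$ be an independent copy of $q$. The likelihood ratio of the p-values, averaged over $(F,\mu)$, has null second moment $\mathbb E(1+\langle q,\tilde q\rangle/n)^n$, where the inner product is that of $L^2(0,\infty)$. By the Cauchy–Schwarz inequality, the risk of any test is at least $1-\frac12(\mathbb Ee^{\langle q,\tilde q\rangle}-1)^{1/2}$. It therefore suffices to prove

$$\limsup\ \mathbb E\,e^{\langle q,\tilde q\rangle}\le1.\tag{4}$$

**Lemma 1.** *Let $w\ge1$, $k\to\infty$ and $k^2w=o(K)$. Let $c_1,\dots,c_k$ be independent, with densities $O(k/K)$ and supports at mutual distance $\gtrsim K/k$. Suppose that*

$$|q(u)|\le q_0(u)+Cw^{-1/2}\sum_{j=1}^ke^{-|u-c_j|/(Cw)},\qquad\|q_0\|_2^2\le C/K.$$

*Then (4) holds.*

*Proof.* Let $p_j$ be the $j$th peak, including its prefactor. Then $\|p_j\|_2=O(1)$ and

$$\langle p_i,\tilde p_j\rangle\le C'e^{-|c_i-\tilde c_j|/(2Cw)}.$$

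The terms of $\langle|q|,|\tilde q|\rangle$ involving $q_0$ or $\tilde q_0$ total $O(k/\sqrt K)=o(1)$. Since $K/(kw)\gg k$, the terms with $i\ne j$ total $O(k^2e^{-k})=o(1)$. The diagonal bounds are independent. Using $e^{ay}\le1+e^ay$ for $y\in[0,1]$, we get

$$\mathbb E\exp\big(C'e^{-|c_j-\tilde c_j|/(2Cw)}\big)\le1+O(kw/K).$$

The product over $j$ is at most $\exp(O(k^2w/K))\to1$. ∎

To *scatter* $k$ points on an interval, cut it into $k$ equal slots and draw one point uniformly from the middle third of each, independently.

The three sparse constructions have $f(0)\asymp1$ and use an interval $W$ of $x$-values. Outside $W$,

$$\int_{x_u\notin W}q^2\,du\le n\varepsilon^2\Big(1+\int_{W^c}L^2\,dF\Big).\tag{5}$$

On $W$ we will have $\chi\ge2$, hence $L\ge2$, and so

$$q(u)^2\asymp n\varepsilon^2e^{\chi(x_u)}/\lambda(x_u).\tag{6}$$

We will also have $q=O(1)$ and $u\le(1-c)K$ on $W$. Then $h^2=q^2e^{u-K}\le1$ there, and

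$$\mathcal I\gtrsim n\varepsilon^2\int_We^{\chi(x)}dx.\tag{7}$$

### 2.1 Log-concave distributions in the sparse regime

Let $w=K^{1/3}$, so that $k=o(w)$. Fix $0<d<\min(2\beta-1,\,2-2\beta)$. Define $t_1$ by $n\varepsilon^2e^{t_1}=K^{-2}$, so that $t_1\sim(2\beta-1)K$, and let $t_2=t_1+dK$. Scatter $c_1,\dots,c_k$ on $[t_1,t_2]$ and put

$$v(t)=\sum_j\Big(\log\frac{K^2}w-\frac{|t-c_j|}w\Big)_+.\tag{8}$$

Each summand is supported inside its slot. The function $T_0(t)=(t-t_1-v(t))/2$ increases from $0$ to $dK/2<t_1$ on $[t_1,t_2]$.

The step function $\log(1-v')$ has total variation $O(k/w)=o(1)$. Write it as $P-N$, where $P$ and $N$ are nondecreasing, vanish at $t_1$, and are $o(1)$. Define $\sigma$ on $[0,\infty)$ by

$$\sigma(T_0(t))=e^{P(t)}\ \ (t_1\le t\le t_2),\qquad\sigma=2\ \text{ on }(dK/2,t_1),\qquad\sigma(t)=2e^{N(t\wedge t_2)}\ \ (t\ge t_1).$$

This function is nondecreasing, with values in $[1,3]$. Set

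$$y(t)=\int_0^t\frac{ds}{\sigma(s)},\qquad\phi(x)=y^{-1}(|x|),\qquad\mu=y(t_1).$$

Since $\phi'=\sigma\circ\phi$ on $(0,\infty)$, the density $f\propto e^{-\phi}$ is symmetric and log-concave. For $x\ge0$ we have $\lambda(x)\asymp1$ and $\Lambda(x)=\phi(x)+O(1)$.

On $[t_1,t_2]$,

$$(y\circ T_0)'=\tfrac12e^{P-N}e^{-P}=y',$$

so that $y(T_0(t))=y(t)-\mu$. Hence, on $W=[\mu,y(t_2)]$,

$$\chi(y(t))=t-2T_0(t)=t_1+v(t).$$

To the left of $W$ we have $L\le L(\mu)=e^{t_1}$, and also $\int L\,dF\le1$. To the right of $W$ we have $\chi'\le3-2\cdot2=-1$. Thus (5) is $O(K^{-2})$.

On $W$ we have $u=t+O(1)\le(1-c)K$, and (6) gives $q^2\asymp K^{-2}e^{v(t)}$. Moreover,

$$K^{-1}e^{v(t)/2}\le K^{-1}+w^{-1/2}\sum_je^{-|t-c_j|/(2w)}.$$

Lemma 1 applies, and (7) gives $\mathcal I\gtrsim K^{-2}\int_{t_1}^{t_2}e^{v}\,dt\gtrsim k$.

### 2.2 Bounded curvature with $\kappa>2$

Let $w=\sqrt K$, so that $k=o(K^{1/4})$. Take $a=\kappa$, fix $a'\in(1,\kappa/2)$, and let $d\in(0,1)$ be a small constant. For $\sigma>0$, define $\phi_0$ by $\phi_0(0)=\phi_0'(0)=0$ and

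$$\phi_0''=\begin{cases}a&\text{where }\phi_0'\le\sigma,\\ a'&\text{where }\sigma<\phi_0'\le(1+d)\sigma,\\ 2a'&\text{where }2\sigma<\phi_0'\le2(1+d)\sigma,\\ 1&\text{elsewhere.}\end{cases}\tag{9}$$

Define $x^*$ and $\mu$ by $\phi_0'(x^*)=2\sigma$ and $\phi_0'(x^*-\mu)=\sigma$. Let $W=[x^*,x^*+d\sigma/a']$. The curvature is $2a'$ on $W$ and $a'$ on the disjoint interval $W-\mu$. Consequently $\chi_0=\phi_0-2\phi_0(\cdot-\mu)$ is constant on $W$, and $\chi_0''\le-1$ off $W$.

Integration gives

$$\chi_0(x^*)=\sigma^2\Big(\frac{3a-1}{2a}+O(d)\Big),\qquad\max_W\phi_0=\sigma^2\Big(\frac{3a+1}{2a}+O(d)\Big),\tag{10}$$

where the factors in parentheses do not depend on $\sigma$. Choose $\sigma\asymp\sqrt K$ so that $n\varepsilon^2e^{\chi_0(x^*)}=K^{-2}$. The condition $\beta<\beta_\kappa$ is equivalent to $(2\beta-1)\frac{3\kappa+1}{3\kappa-1}<1$. Hence $\max_W\phi_0\le(1-c)K$ if $d$ is small enough.

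Scatter $z_1,\dots,z_k$ on $W$. With $\eta=(a'-1)/4$, put

$$v(x)=2\log K\sum_j\Big(1-\frac{\eta(x-z_j)^2}{2\log K}\Big)_+^2,\qquad\phi=\phi_0-\tfrac12v(\cdot+\mu).$$

Each summand is supported inside its slot, and $|v''|\le8\eta$. The perturbation changes $\phi_0$ only on $W-\mu$, where $1\le\phi''\le2a'-1$. Thus $F\in\mathcal F_\kappa$.

Off $W$ we have $\chi\le\chi_0$, so (5) is $O(K^{-2})$. On $W$ we have $\chi=\chi_0(x^*)+v$, and by (3) and (6),

$$u=\phi_0(x_u)+\tfrac12\log K+O(1),\qquad q(u)^2\asymp w^{-1}K^{-2}e^{v(x_u)}.$$

On the support of the $j$th summand,

$$e^{-2\eta(x-z_j)^2}\le K^{-2}e^{v(x)}\le e^{-\eta(x-z_j)^2}.$$

Since $\phi_0'\asymp w$ on $W$, Lemma 1 applies with $c_j=\phi_0(z_j)+\frac12\log K$. By (7), $\mathcal I\gtrsim k$.

### 2.3 Bounded curvature with $1<\kappa\le2$

Here $k=o(\log K)$. Choose $a_0\in(1,\kappa)$ with $\beta<3a_0/(3a_0+1)$. Let $\phi=\phi_0$ and $\mu$ be defined as in Section 2.2, with $d=0$ and $a$ uniform on $[a_0,\kappa]$. Choose $\sigma$ so that $n\varepsilon^2e^{\chi(x^*)}=k$. Then $\chi'(x^*)=0$ and $-2\kappa\le\chi''\le-1$.

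By (10), the variable

$$c_1=\phi(x^*)=\frac{3a+1}{3a-1}\big((2\beta-1)K+\log k\big)$$

is at most $(1-c)K$ and has density $O(1/K)$. Take $W=\{|x-x^*|\le\log K\}$ and $w=\sqrt K$. On $W$, (3) gives $\lambda\asymp w$ and $|u-c_1|\lesssim w(1+|x_u-x^*|)$. It follows from (5)–(7) that $\mathcal I\gtrsim k$ and

$$|q(u)|\le q_0(u)+C\sqrt{k/w}\;e^{-|u-c_1|/(Cw)},\qquad\|q_0\|_2^2=O(1/K).$$

The calculation in Lemma 1, with one peak, bounds $\mathbb Ee^{\langle q,\tilde q\rangle}$ by $(1+o(1))(1+e^{Ck}O(w/K))$. This tends to $1$.

### 2.4 Log-concave distributions in the dense regime

Let $w=1$ and $D=(1/2-\beta)K$. Scatter $c_1,\dots,c_k$ on $[D/2,D]$, and define $v$ by (8). For $p\le1/2$ put

$$J(p)=e^{(t+v(t))/2},\qquad t=\min(\log(1/p),D).$$

For $p>1/2$ put $J(p)=-2\int_0^{1/2}J$, whose absolute value is of order $1$. Since $|v'|\le1$, the function $J$ is nonincreasing.

The function $\Phi(p)=\int_0^pJ$ is positive on $(0,1)$ and vanishes linearly at both ends. Hence $\bar F^{-1}(p)=\int_p^{1/2}1/\Phi$ defines a distribution with positive density $f=\Phi\circ\bar F$. It is log-concave, because $\phi'=J\circ\bar F$ is nondecreasing.

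Let $\mu=e^{-D}/K$, so that $\sqrt n\,\varepsilon\mu=1/K$. Both $|\phi'|$ and $\lambda$ are at most $e^{D/2}$. Therefore $L\to1$ uniformly, and $\bar F(x-\mu)\le e\bar F(x)$. Convexity gives

$$\mu\phi'(x-\mu)\le\log L(x)\le\mu\phi'(x).$$

Thus $L(x_u)-1\asymp\mu J(e^{-u})$ for $u\ge2$, and $|L(x_u)-1|=O(\mu)$ for $u\le2$.

It follows that $q\asymp K^{-1}e^{v/2}$ on $[2,D]$, while the integral of $q^2$ over the remaining values of $u$ is $O(K^{-2})$. Lemma 1 applies, and $\mathcal I\ge\|q\|_2^2/6\gtrsim k$. This completes the proof of Theorem 2. ∎

## 3 A multiscale rank test

For each $i\le n$, toss a fair coin to select either $Y_i$, with sign $+1$, or $X_i$, with sign $-1$. Let $Z_{(1)}>\dots>Z_{(n)}$ be the selected values and $\xi_1,\dots,\xi_n$ their signs. The signs depend only on the ranks and the coins.

The selected values form a sample from $H=(F+G)/2$. Given these values, the signs are independent, with means

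$$b_i=b(Z_{(i)}),\qquad b=\frac{g-f}{g+f}=\frac h{2+h}.$$

Under $\mathcal H_0$ the means are zero. Under a log-concave alternative, $b_1\ge\dots\ge b_n$.

For $s\in\{1,2,4,\dots\}$ with $s\le K$, the *cells of width $s$* are the nonempty sets

$$I_{s,j}=\{i\le n:(j-1)s\le\log i<js\},\qquad j\ge1.$$

For a cell $I$ of width $s$, and for each width $s$, define

$$B_I=\sum_{i\in I}\frac{\xi_i}{\sqrt{is}},\qquad E_I=\prod_{i\in I}\Big(1+\frac{\xi_i}{\sqrt{is}}\Big),\qquad M_s=\max_j\sum_{j'\le j}(E_{I_{s,j'}}-1).$$

With $\omega_s=1+\min\{|\log(s/w)|:w=1,K^{1/3},K^{1/2}\}$, let

$$S^+=\max\Big\{\max_I\frac{B_I}{\sqrt{\log K}},\ \max_s\frac{M_s}{\omega_s\sqrt{K/s}}\Big\}.$$

Let $S^-$ be the same statistic computed from $-\xi_n,\dots,-\xi_1$. The test rejects for large values of $S=\max(S^+,S^-,0)$.

**Theorem 3.** *Under $\mathcal H_0$, $S=O_P(1)$. Along a sequence of alternatives, $S\to\infty$ in probability in each of the following cases:*

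1. *$F\in\mathcal F_\infty$ and $\mathcal I\gg K^{1/2}$;*
2. *$\beta>1/2$, $F\in\mathcal F_\infty$ and $\mathcal I\gg K^{1/3}$;*
3. *$\beta>1/2$, $F\in\mathcal F_\kappa$ for a fixed $\kappa<\infty$, and $\mathcal I\gg K^{1/4}$;*
4. *$\beta>1/2$, $F\in\mathcal F_2$ and $\mathcal I\gg\log K$.*

Since the sequence of alternatives is arbitrary, the divergence is uniform over $\mathcal I\ge r_n$ when $r_n$ dominates the stated order. A critical value that diverges slowly enough then makes the risk tend to $0$.

The proof uses two definitions. A *minorant* is a nonnegative function $\theta$ that vanishes outside $(0,K]$ and satisfies

$$\theta(u)\le e^{(K-u)/2}\,b(x_u)_+.$$

For $w\in\{1,K^{1/3},K^{1/2}\}$, put $\alpha=1$ if $w=K^{1/3}$ and $\alpha=0$ otherwise. We call $\theta$ *$w$-regular* if the following holds for all $1\le s\le w$ and $\tau>0$. Apart from a set of measure at most $Cs^{1+\alpha}$, every point of $\{\theta^2>\tau\}$ lies in a closed interval of length $2s$ on which $\theta^2\ge\tau/C$.

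**Lemma 2.** *Along a sequence of log-concave alternatives with minorants $\theta$, we have $S^+\to\infty$ in probability if either*

*(a) there are intervals $J$ with $|J|\inf_J\theta^2\gg\log K$; or*

*(b) $\theta$ is $w$-regular and $\int\theta^2\gg\sqrt{K/w}$.*

*Proof.* Let $\Omega_A$ be the event that $\bar F(Z_{(i)})$ and $F(Z_{(n+1-i)})$ are at most $e^Ai/n$ for all $i$. By Chernoff's bound, the $i$th smallest of $n$ uniform variables exceeds $ai/n$ with probability at most $e^{-ai/8}$ when $a\ge2$. Since $\bar F\le2\bar H$ and $F\le2H$, we have $\mathbb P(\Omega_A)\to1$ uniformly as $A\to\infty$.

We may thus fix $A$ and condition on an arbitrary sequence of selected values in $\Omega_A$. Constants may now depend on $A$. We pass to subsequences freely.

Let $\nu_I$ be the conditional mean of $B_I$, and let $\nu_*=\max_I(\nu_I)_+$. Each $B_I$ has variance at most $\sum_{i\in I}1/(is)\le2$. Hence $S^+\to\infty$ if $\nu_*^2\gg\log K$.

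*Step 1: from $\theta$ to the cell means.* If $\theta(u)>0$ and $\log i\le K-A-u$, then $Z_{(i)}\ge x_u$, and so

$$b_i\ge\theta(u)e^{(u-K)/2}.\tag{11}$$

Call $(K-A-js,\ K-A-(j-1)s]$ the *shadow* of $I=I_{s,j}$. Suppose that $\theta^2\ge\tau>0$ on the shadow. Then $js\le K$, so $\sum_{i\in I}1/i\ge s-\log2$. Applying (11) at $u=K-A-\log i$ gives

$$b_i>0\ \text{ for all }i\in I,\qquad\nu_I\gtrsim\sqrt{\tau s}.\tag{12}$$

Next, suppose that $\theta(u)^2\ge e^{A+1}$ at some $u$. Then $j=\lfloor K-A-u\rfloor\ge1$, and (11) gives $\nu_{I_{1,j}}\gtrsim\theta(u)$. Therefore

$$\sup\theta^2\lesssim1+\nu_*^2.\tag{13}$$

An interval $J\subset(0,K]$ longer than $2A+8$ contains a shadow of width at least $|J|/8$. Using (12) for such intervals and (13) for shorter ones, we get $|J|\inf_J\theta^2\lesssim1+\nu_*^2$. This proves (a).

*Step 2: the sums of products.* For (b), we may assume that $\nu_*^2=O(\log K)$. Let $s\le w$, and let $\mathcal P_s$ be the set of cells of width $s$ on which all $b_i\ge0$. These cells form an initial segment. For $I\in\mathcal P_s$, the mean $m_I=\mathbb EE_I$ satisfies

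$$2^{\nu_I}\le m_I\le e^{\nu_I},\qquad\mathbb EE_I^2\le e^2m_I^2.$$

The second bound uses $1+2ab+a^2\le(1+ab)^2(1+a^2)$ for $a,b\ge0$.

The sum $\sum_{\mathcal P_s}(E_I-1)$ has mean $\Delta_s=\sum_{\mathcal P_s}(m_I-1)$. Since $e^{\nu_*}=K^{o(1)}\le\sqrt{K/s}$, its variance is $O(K/s+\sqrt{K/s}\,\Delta_s)$. By Chebyshev's inequality, $S^+\to\infty$ if $\max_{s\le w}\Delta_s/(\omega_s\sqrt{K/s})\to\infty$. It remains to rule out that

$$\Delta_s\lesssim\omega_s\sqrt{K/s}\qquad\text{for all widths }s\le w.\tag{14}$$

*Step 3: summing over levels.* Assume (14), and write $\rho=\sqrt{K/w}$. A closed interval of length $2s$ in $(0,K-A]$ contains a shadow of width $s$. Regularity and (12) therefore give a constant $c_0>0$ such that

$$|\{\theta^2>\tau\}|\lesssim s\,\#\{I\in\mathcal P_s:\nu_I^2\ge c_0\tau s\}+s^{1+\alpha}.\tag{15}$$

The last term includes the points of $(K-A-2s,K]$.

Let $s_0$ be the largest width not exceeding $w$, let $s_l=2^{-l}s_0$, and let $\tau_l=4l^2/(c_0s_l)$. We integrate (15) over $\tau$, using $s=s_l$ on $[\tau_l,\tau_{l+1})$. At the last level, where $s_l=1$, we integrate up to $\sup\theta^2$ instead.

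For $\nu\ge0$ we have $\nu^2\lesssim2^{-\nu/2}(2^\nu-1)$. At level $l$, the first term of (15) thus contributes at most a constant times

$$\sum_{I\in\mathcal P_{s_l}}\nu_I^2\,\mathbf 1\{\nu_I\ge2l\}\lesssim2^{-l}\Delta_{s_l}\lesssim(l+1)2^{-l/2}\rho .$$

These bounds sum to $O(\rho)$. By (13), the second term contributes in total at most a constant times

$$\sum_l(l+1)^2s_l^\alpha+\sup\theta^2\lesssim w^\alpha+\log^3K\lesssim\rho .$$

Hence $\int\theta^2=O(\rho)$, contrary to (b). ∎

*Proof of Theorem 3.* There are at most $2K/s$ cells of width $s$, and at most $4K$ cells in all. Under $\mathcal H_0$, the $E_I$ of a given width are independent, with mean $1$ and variance at most $e^2$. The inequalities of Hoeffding and Kolmogorov give

$$\mathbb P_0(S^+>z)\le4K^{1-z^2/4}+2e^2z^{-2}\sum_s\omega_s^{-2}.$$

The last sum is bounded, and $S^-$ has the same null law as $S^+$. Thus $S=O_P(1)$.

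Under the alternative, let $\pi=G(\{h>1\})$. On this half-line $b\ge1/3$. If $n\pi\gg\log K$, then with probability tending to $1$ we have $b_i\ge1/3$ for all $i\le n\pi/4$. Some cell of width $1$ then has $\nu_I\gtrsim\sqrt{n\pi}$, and $S\to\infty$. Passing to subsequences, we may therefore assume that $n\pi=O(\log K)$, so that

$$\mathcal I\le n\int_{h\le1}h^2\,dF+O(\log K).\tag{16}$$

*Case 1.* Take $\theta(u)=e^{(K-u)/2}b(x_u)_+$ on $(0,K]$. For $u\le K-2$, monotonicity of $b$ gives $\theta\ge\theta(u)/e$ on $[u,u+2]$, so $\theta$ is $1$-regular. Also,

$$n\int_{0<h\le1}h^2\,dF\le9\int\theta^2+1.$$

The part of (16) with $h<0$ is treated by reflection, replacing $b(x_u)$ by $-b(F^{-1}(e^{-u}))$ and $S^+$ by $S^-$. Lemma 2 remains valid, since its proof used only the monotonicity of $b$ and the event $\Omega_A$. Along a subsequence, one of the two parts is $\gg\sqrt K$, and Lemma 2(b) applies.

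*Reduction for Cases 2–4.* Let $\delta=\beta-1/2$, and consider the interval

$$U=\{u\in(0,K]:L(x_u)\ge n^\delta,\ \varepsilon R(x_u)\le4\}.$$

The regions $L<n^\delta$ and $u>K$ each contribute at most $1$ to (16). If $\varepsilon R(x)>4$, then $4\bar F(x)\le\bar G(x)\le\pi+2\bar F(x)$, so that

$$\bar F(x)\le\pi/2.\tag{17}$$

This third region therefore contributes $O(\log K)$.

On $U$ we have $2\le L\le4/\varepsilon$, and hence $b\ge\varepsilon L/12$. It follows that

$$\theta_0(u)=\tfrac1{12}\sqrt n\,\varepsilon L(x_u)e^{-u/2}\,\mathbf 1_U(u)$$

is a minorant, and that

$$\mathcal I\lesssim\int\theta_0^2+\log K.\tag{18}$$

Note also that $u\ge\log R(x_u)\ge\delta K$ on $U$.

*Case 2.* Let $u^*$ be the right endpoint of $U$. Either $u^*=K$, or (17) holds for all $u>u^*$. In both cases, by (2),

$$n\varepsilon^2e^{\psi(u^*)}\le16ne^{-u^*}=O(\log K).$$

The derivative $\psi'=1-2T'$ exceeds $1/2$ where $T'<1/4$, and is at least $-1$ everywhere. Integrating $(e^\psi)'$ over $U$ gives

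$$\int_Ue^\psi\le2e^{\psi(u^*)}+3\int_{U\cap\{T'\ge1/4\}}e^\psi.$$

Cut $U$ into at most $1+1/\delta$ intervals of length at most $\delta K$. In each, take the convex hull of the points with $T'\ge1/4$. By (2) and (18), one of these hulls, say $V$, satisfies $n\varepsilon^2\int_Ve^\psi\gg K^{1/3}$.

Let $u<u'$ be points of $V$ at which $T'\ge1/4$. Since $T(u')=u'-\log R(x_{u'})\le u$, we have $x_{u'}-\mu\le x_u$. Monotonicity of the hazard rate then gives

$$\lambda(x_{u'})\le4\lambda(x_{u'}-\mu)\le4\lambda(x_u)\le16\lambda(x_u-\mu).$$

So on $[u,u']$, the numerator and denominator of $T'$ in (2) are nondecreasing, and each grows by a factor of at most $4$. Exhausting $V$ by such intervals, we find that $1/16\le T'\le1$ on $V$ and that $\log T'$ has total variation at most $\log16$. Consequently,

$$\text{the total variation of }\psi'\text{ on }V\text{ is at most }6.\tag{19}$$

The function $\theta=\frac1{192}\sqrt n\,\varepsilon e^{\psi/2}\mathbf 1_V$ is at most $\theta_0$. It is thus a minorant, and $\int\theta^2\gg K^{1/3}$.

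To check regularity, fix $s\ge1$ and $\tau>0$. Call $u$ *bad* if $[u,u+2s]\subset V$, $\theta(u)^2>\tau$, and $\theta^2<\tau/e$ somewhere on $[u,u+2s]$. Take a maximal set of bad points with gaps exceeding $2s$, and let $N$ be its size.

After each of these points, $\theta^2$ falls from above $\tau$ to below $\tau/e$ within distance $2s$. During the fall, $\psi'$ takes a value below $-1/(2s)$. Before the next point, $\theta^2$ rises again, so $\psi'$ then takes a positive value. By (19), $N\le12s+1$.

The bad set has measure at most $4sN=O(s^2)$, and the points near the right end of $V$ add at most $2s$. Hence $\theta$ is $K^{1/3}$-regular, and Lemma 2(b) applies.

*Case 3.* On $U$ we have $u\asymp K$, so (3) gives

$$\frac{du}{dx}=\lambda(x_u)\asymp\sqrt K,\qquad\theta_0(u)^2\asymp n\varepsilon^2K^{-1/2}e^{\chi(x_u)}.\tag{20}$$

Let $s\le\sqrt K$, and let $u\in U$ be farther than $2s$ from both ends of $U$. Moving $u$ by at most $2s$ moves $x_u$ by $O(1)$. Since $\chi''\ge-2\kappa$, such a move in the direction of the sign of $\chi'(x_u)$ lowers $\chi$ by at most a constant. If $\chi'(x_u)=0$, either direction will do. Thus $\theta_0$ is $\sqrt K$-regular, and we conclude by (18) and Lemma 2(b).

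*Case 4.* Now $\chi''\le2-2=0$. Let $\chi^*$ be the supremum of $\chi$ on $\{x_u:u\in U\}$, and let $J_t$ be the subinterval on which $\chi\ge\chi^*-t$. Concavity gives $|J_t|\le t|J_1|$ for $t\ge1$. The integral of $e^\chi$ over $\{x_u:u\in U\}$ is therefore $O(|J_1|e^{\chi^*})$.

By (20) and (18), the interval $J=\Lambda(J_1)$ satisfies $|J|\inf_J\theta_0^2\gtrsim\int\theta_0^2\gg\log K$. Lemma 2(a) applies. ∎

## 4 Other tests

We return to three tests analyzed in [9]. Higher criticism falls short of the sparse log-concave threshold. The other two supply the remaining entries of Theorem 1.

### 4.1 The two-sample higher criticism test

Let $F_m$, $G_n$ and $H_{m+n}$ be the empirical distribution functions of the two samples and of the pooled sample. With the convention $0/0=0$, the statistic is

$$\mathrm{HC}=\sup_t\sqrt{\frac{mn}{m+n}}\ \frac{F_m(t)-G_n(t)}{\sqrt{H_{m+n}(t)(1-H_{m+n}(t))}}.$$

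**Proposition 1.** *In each of the following cases there are alternatives with $\mathcal I\ge r_n$ against which the test rejecting for large $\mathrm{HC}$ is asymptotically powerless, whatever its critical values:*

*(a) $F\in\mathcal F_\infty$, $1/2<\beta<1$ and $r_n\ll\log n/\log\log n$;*

*(b) $F$ is standard normal, $1/2<\beta<3/4$ and $r_n\ll\sqrt{\log n}/\log\log n$.*

Part (b) is a two-sample counterpart of the suboptimality found in [14].

*Proof.* We use two published facts. First, under $\mathcal H_0$ there are constants $d_n$ such that $\sqrt{2\log K}\,\mathrm{HC}-d_n$ converges to a Gumbel law [8, 11]. Second, the supremum of the ratio of an empirical distribution function to the true continuous one exceeds $a\ge1$ with probability at most $1/a$ [6].

Generate the $Y$-sample by shifting each point of a null sample with probability $\varepsilon$. A superscript $0$ marks quantities computed before the shift. Let $N=m+n$. At a given $t$, let $r$ be the number of pooled observations above $t$, and let $r_Y$ be the number of those from the $Y$-sample.

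The expression under the supremum equals $(N/\sqrt{mn})\,y/\sqrt v$, where $y=r_Y-nr/N$ and $v=r(N-r)/N$. We have $|y|\le2v$. The shift changes each of $y$ and $v$ by at most $D=r-r^0$. Hence, unless $v=v^0=0$,

$$\Big|\frac y{\sqrt v}-\frac{y^0}{\sqrt{v^0}}\Big|\le\frac{2D}{\sqrt{v\vee v^0}}.$$

Applying the second fact to the shifted points gives $D\le O_P(n\varepsilon)\min(\bar F(t-\mu),F(t))$. The bound on order statistics used in Lemma 2 gives $n\min(F(t),\bar F(t))\le O_P(1)(v\vee v^0)$. Both hold uniformly over the relevant $t$. Therefore

$$|\mathrm{HC}-\mathrm{HC}^0|=O_P(\zeta),\qquad\zeta^2=n\varepsilon^2\sup_t\frac{\bar F(t-\mu)^2}{\bar F(t)}.$$

If $\zeta^2\log K\to0$, the normalized statistic has the same continuous limit law under both hypotheses, and the test is powerless.

Let $1/K\le\zeta_0^2\ll1/\log K$. For (a), use the construction of Section 2.1 without peaks, choosing $t_1$ so that $n\varepsilon^2e^{t_1}=\zeta_0^2$. By (7), $\mathcal I\gtrsim K\zeta_0^2$. The ratio defining $\zeta^2$ is of order $e^{\chi(t)}\le e^{t_1}$ for $t\ge\mu$, and is at most $1/\bar F(\mu)\asymp e^{t_1}$ for $t\le\mu$. Thus $\zeta\lesssim\zeta_0$.

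For (b), we have $\chi(x)=\mu^2-(x-2\mu)^2/2$. Choose $\mu$ so that $n\varepsilon^2e^{\mu^2}=\sqrt K\zeta_0^2$. Since $\beta<3/4$, (7) applies on $W=[2\mu-1,2\mu+1]$ and gives $\mathcal I\gtrsim\sqrt K\zeta_0^2$. By (3), the ratio defining $\zeta^2$ is $O(e^{\mu^2}/\mu)$ for $t\ge3\mu/2$, and $O(\mu e^{7\mu^2/8})$ otherwise. Again $\zeta\lesssim\zeta_0$.

In each case, $\zeta_0$ can be chosen so that $\mathcal I\ge r_n$ eventually. ∎

### 4.2 The two-sample Kolmogorov–Smirnov test

The statistic $\mathrm{KS}=\sqrt n\sup_t[F_m(t)-G_n(t)]$ is $O_P(1)$ under $\mathcal H_0$.

**Proposition 2.** *Fix $\kappa<\infty$ and $\beta<1/2$. If $F\in\mathcal F_\kappa$ and $\mathcal I\to\infty$, then $\mathrm{KS}\to\infty$ in probability.*

*Proof.* Evaluating at the mode gives $\mathrm{KS}\ge c\sqrt n\,\varepsilon\min(\mu,1)-O_P(1)$. For $\mu\ge1$ this diverges because $\beta<1/2$. For $\mu\le1$ we have $|\log L(x)|\le\kappa\mu(|x|+1)$ and $f(x)\lesssim e^{-x^2/2}$. Hence $\mathcal I\lesssim n\varepsilon^2\mu^2$, and the bound diverges again. ∎

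### 4.3 The tail-run test

Let $\mathrm{TR}$ be the number of $Y_j$ exceeding $\max_iX_i$. Under $\mathcal H_0$, $\mathbb P(\mathrm{TR}\ge l)\le2^{-l}$.

**Proposition 3.** *Fix $\kappa<\infty$ and $\beta_\kappa<\beta<1$. If $F\in\mathcal F_\kappa$ and $\mathcal I\to\infty$, then $\mathrm{TR}\to\infty$ in probability.*

*Proof.* Let $Q=n\varepsilon\bar F(x_K-\mu)$ and $\Psi=\psi-(2\beta-1)K$, so that $e^{\Psi(K)}=Q^2$. Splitting the Hellinger integral at $x_K$ and using (2), we get

$$\mathcal I\le3+Q+\int_0^Ke^{\Psi}.$$

Consider any $u\le K$ with $\Psi(u)\ge-\log K$. Then $u\asymp K$ and $T(u)/u\le1-\beta+o(1)$. Put $x=x_u$, $y=(x-\mu)_+$ and $\gamma=\phi'(y)/\phi'(x)$. The curvature bounds give

$$\phi(y)\ge\frac{\phi'(y)^2}{2\kappa},\qquad\phi(x)-\phi(y)\le\frac{\phi'(x)^2-\phi'(y)^2}2.$$

Together with (3), they yield

$$\frac{\gamma^2}{\gamma^2+\kappa(1-\gamma^2)}\le\frac{\phi(y)}{\phi(x)}\le1-\beta+o(1).$$

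The left side increases with $\gamma$, and at $\gamma=1/2$ it equals $1-\beta_\kappa>1-\beta$. Since $T'(u)=\gamma+o(1)$ by (3), we obtain $\Psi'(u)\ge c>0$.

Thus, once $\Psi$ reaches $-\log K$, it increases at rate at least $c$ up to $K$. This gives $\int_0^Ke^\Psi\le1+Q^2/c$, and therefore $Q\to\infty$.

We finish as in [9, Proposition 3]. At $u=K+\frac12\log Q$ we have $m\bar F(x_u)\to0$, while $T'\le1$ gives $n\varepsilon\bar F(x_u-\mu)\ge\sqrt Q$. With probability tending to $1$, no $X_i$ exceeds $x_u$ and a diverging number of the $Y_j$ do. ∎

*Proof of Theorem 1.* The lower bounds are given by Theorem 2. The statistic $\max(S,\mathrm{KS},\mathrm{TR})$ is $O_P(1)$ under $\mathcal H_0$. By Theorem 3 and Propositions 2 and 3, it diverges in probability uniformly over the alternatives with $\mathcal I\ge r_n\gg\rho_n$. With a critical value that diverges slowly enough, its risk tends to $0$. ∎
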